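# Learning Convex Partitions: Sample Complexity and Optimal Margin-Free Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass classification under the sole assumption that the $k$ classes are convex and partition a convex domain of $\mathbb R^d$. For independent examples, known results place the sample complexity between $dk$ and $dk^2$. We prove that it is $k(k+d)$, up to logarithmic factors, for every $d\ge4$.

For adversarial examples in the simplex, a prediction costs the distance from the example to the predicted class. We construct a strategy whose total loss is $O(k(k+d)\log(kd))$, whatever the horizon, the margin and the angles of the cells. Its number of errors larger than $\varepsilon$ is $O(k(k+d)\log(kd/\varepsilon))$, which is optimal up to an absolute constant when $d\ge4$ and $\varepsilon\le(kd)^{-6}$. Under a standard cryptographic assumption, no polynomial-time strategy has such guarantees.

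*Key Words:* Multiclass classification, On-line learning, Convex partitions, Natarajan dimension, Prékopa–Leindler inequality

---

Daniely, Sabato & Shalev-Shwartz [4] compared the usual ways of building a $k$-class classifier from halfspaces of $\mathbb R^d$. Up to logarithms, linear multiclass predictors and trees of halfspaces require $dk$ examples (see Liu & Li [14] for an exact dimension). All-pairs classifiers, which use one hyperplane for each pair of classes, require $dk^2$.

In the first two families, the classes are convex and cover the space. León & Ziegler [12] studied all partitions with this property and showed that they have $4k-7$ degrees of freedom in the plane. Goldberg & Marmolejo-Cossío [7] learned them from membership queries. Such partitions also arise from linear pairwise comparisons that always have a Condorcet winner but need not derive from scores. They include linear predictors and, away from their boundaries, they are all-pairs classifiers. The bounds of [4] therefore leave a gap of a factor $k$ in their sample complexity.

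The gap is wider on-line. Guruganesh, Liu, Schneider & Wang [8] removed margin assumptions by charging each prediction according to how far it is from being right. For nearest neighbor partitions, with a difference of scores in place of the distance to the predicted class, they obtained a total loss of $O(k^2d\log d)$. This gives $O(k^2d\log(d)/\varepsilon)$ errors larger than $\varepsilon$. For disjoint convex classes and the true distance, they proved that the loss after $n$ stages can be $\Omega(n^{(d-4)/(d-2)})$. However, those classes are not required to cover the domain. The case of convex classes that do cover it lies between the two results, and we know of no previous bound for it that is independent of the horizon.

The main result, Theorem 2.5, settles this case. The total loss is finite, and for $d\ge4$ and small $\varepsilon$ the optimal number of errors larger than $\varepsilon$ is $\Theta(k(k+d)\log(1/\varepsilon))$. Theorem 1.9 shows that the same quantity $k(k+d)$ governs the sample complexity. The reason is geometric: all the walls between classes can be recovered from $k-1$ of them and a constant number of scalars per wall. From dimension $4$ on, about $k^2$ of these scalars can be chosen freely.

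Section 1 treats independent examples and introduces the geometric tools. Section 2 treats adversarial examples, where arbitrarily thin cells create a further difficulty. Section 3 discusses computation, extensions and the cases left open. The three longest proofs are in the Appendix.

## 1 Independent examples

### 1.1 Model and definitions

Throughout, $k\ge2$, the letters $c$ and $C$ denote positive absolute constants, and
$$D=k(k+d),\qquad \Delta_d=\Big\{x\in\mathbb R_+^d;\ \sum_s x_s\le1\Big\}.$$
The domain $\Omega\subset\mathbb R^d$ is closed and convex, with non-empty interior.

**Definition 1.1.** A *convex partition* of $\Omega$ is a family $P=(P_1,\dots,P_k)$ of closed convex sets, called cells, whose union is $\Omega$ and whose interiors are pairwise disjoint. Each cell is empty or has non-empty interior. The associated classifier is $f_P(x)=\min\{i;\ x\in P_i\}$.

If finitely many closed sets cover $\Omega$, those with non-empty interior still cover it. In our constructions, and when restricting a partition to a smaller domain, we thus replace cells with empty interior by $\emptyset$.

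Two cells are *adjacent*, written $i\sim j$, if $P_i\cap P_j$ has dimension $d-1$. This intersection is then a *wall*. Its *wall function* $h_{ij}=-h_{ji}$ is a non-constant affine function, non-negative on $P_i$ and non-positive on $P_j$. We index walls by the set $\mathcal W$ of adjacent pairs $e=(i,j)$ with $i<j$.

**Lemma 1.2.** Every non-empty cell satisfies $P_i=\{x\in\Omega;\ h_{ij}(x)\ge0\text{ for all }j\sim i\}$.

**Proof.** The right-hand side $Q$ contains $P_i$. If they differ, the open set $\operatorname{int}Q\setminus P_i$ is non-empty. Fix $z\in\operatorname{int}P_i$. For a generic $x$ in that open set, the segment $[z,x]$ avoids every $P_i\cap P_j$ of dimension at most $d-2$. The point where it leaves $P_i$ belongs to another cell $P_j$, so $j\sim i$ and $h_{ij}$ vanishes there. This is impossible at an interior point of $Q$. $\square$

In particular, an interior point of $\Omega$ at which no wall function vanishes lies in exactly one cell.

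**Definition 1.3** (see [3]). The *Natarajan dimension* $\mathrm{Ndim}$ of the class $\{f_P\}$ is the largest number of points, each given two distinct labels, on which every choice between these labels is realized. The *graph dimension* $\mathrm{Gdim}$ is the largest number of labelled points of which every subset is exactly the set correctly classified by some $f_P$.

One has $\mathrm{Ndim}\le\mathrm{Gdim}$. For $\varepsilon,\delta\le c$, the number of independent examples needed to reach excess error $\varepsilon$ with probability $1-\delta$ lies, by [3], between
$$c\,\frac{\mathrm{Ndim}+\log\frac1\delta}{\varepsilon}\quad\text{and}\quad C\,\frac{\mathrm{Gdim}\log\frac1\varepsilon+\log\frac1\delta}{\varepsilon}\qquad\text{(realizable case)},$$
$$c\,\frac{\mathrm{Ndim}+\log\frac1\delta}{\varepsilon^2}\quad\text{and}\quad C\,\frac{\mathrm{Gdim}+\log\frac1\delta}{\varepsilon^2}\qquad\text{(agnostic case)}.$$

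### 1.2 A naïve bound, based on pairwise separation

Our upper bounds count sign vectors.

**Lemma 1.4** (Warren [17], in the form of Goldberg & Jerrum [6]). If $N\ge p$, then $N$ real polynomials of degree at most $g$ in $p$ variables take at most $(8egN/p)^p$ sign vectors in $\{-,0,+\}^N$.

By Lemma 1.2, the label of a point is determined by the set of non-empty cells, the graph $\mathcal W$ and the signs of the wall functions. Taking all their coefficients as variables gives $\mathrm{Gdim}=O(dk^2\log k)$. All-pairs classifiers attain the order $dk^2$ [4], so any improvement must use relations between the walls.

### 1.3 Short relations between walls

A *short relation* is a vector $\lambda\in\mathbb R^{\mathcal W}$ with at most three non-zero coordinates such that $\sum_e\lambda_eh_e=0$. For instance, three walls meeting along a face of codimension two satisfy one.

**Proposition 1.5.** For every convex partition, the short relations span a subspace of $\mathbb R^{\mathcal W}$ of codimension at most $k-1$.

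The proof is in Appendix A.1. It translates the walls while preserving the short relations, and shows that such a motion is determined by its first-order effect on the measures of the cells. This is in the spirit of Minkowski's uniqueness theorem and of its version for power diagrams, due to Aurenhammer, Hoffmann & Aronov [1].

Call a *scheme* the following data:

- a set of labels, those of the non-empty cells;
- a graph $\mathcal W$ on this set;
- affine functions $(h_e^\theta)_{e\in\mathcal W}$ whose coefficients are polynomials of degree less than $k^2$ in $\theta\in\mathbb R^{2D}$.

**Corollary 1.6.** There is a list of at most $k^{5k^2}$ schemes such that the labels, the graph and the wall functions of any convex partition are given by one of them, for some $\theta$.

**Proof.** Let $W=|\mathcal W|\le k(k-1)/2$, and let $H$ be the $W\times(d+1)$ matrix of coefficients of the wall functions. Let $M$ be a $q\times W$ matrix whose rows form a maximal independent family of short relations. Then $MH=0$, and $W-q\le k-1$ by Proposition 1.5.

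Split $M$ into an invertible $q\times q$ block $M_1$ and a block $M_2$, and split the rows of $H$ accordingly. With $G=H_2/\det M_1$,
$$H_2=(\det M_1)\,G,\qquad H_1=-\operatorname{adj}(M_1)\,M_2\,G.$$
These are polynomials of degree at most $q+1<k^2$ in the entries of $G$ and the non-zero entries of $M$. There are at most $(k-1)(d+1)+3q\le2D$ such variables.

The polynomials depend only on the set of labels, the graph, $q$, the supports of the rows of $M$ and the columns of $M_1$. The number of choices is at most $2^k\cdot2^{k^2/2}\cdot k^2\cdot k^{3k^2}\cdot2^{k^2/2}\le k^{5k^2}$. $\square$

All our lower bounds come from partitions that contain many independent thresholds.

**Definition 1.7.** A *threshold family* of size $N$ and sharpness $\gamma\in(0,1]$ consists of convex partitions $P^\tau$ of $\mathbb R^d$, indexed by $\tau\in[\frac14,\frac34]^N$, and, for each $\nu\le N$, of two distinct labels $\alpha_\nu,\beta_\nu$ and points $x_\nu(s)\in\Delta_d$, $s\in[\frac14,\frac34]$. We require that if $s<\tau_\nu$ (resp. $s>\tau_\nu$), every non-empty cell of $P^\tau$ with a label other than $\alpha_\nu$ (resp. $\beta_\nu$) is at $\ell_1$-distance at least $\gamma|s-\tau_\nu|$ from $x_\nu(s)$.

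Thus the label of $x_\nu(s)$ tells whether $s<\tau_\nu$, and nothing else.

**Proposition 1.8.** There are threshold families of size at least $cD$

1. with sharpness $1/(2k^3)$, if $d\ge4$;
2. with sharpness $c$, if $d\ge C\log k$.

They are constructed in Appendix A.2.

### 1.4 Sample complexity

**Theorem 1.9.** For every domain $\Omega$ of dimension $d\ge4$,
$$c\,k(k+d)\ \le\ \mathrm{Ndim}\ \le\ \mathrm{Gdim}\ \le\ C\,k(k+d)\log k.$$
The upper bound holds for every $d$. For $d\ge4$ and fixed confidence, the sample complexity is therefore $\widetilde\Theta(k(k+d)/\varepsilon)$ in the realizable case and $\widetilde\Theta(k(k+d)/\varepsilon^2)$ in the agnostic case.

**Proof.** Let $p=2D$ and take $n\ge p$ points $x_1,\dots,x_n$. Within a scheme, their labels are determined by the signs of at most $nk^2$ polynomials $\theta\mapsto h_e^\theta(x_t)$. If the points are shattered in the graph sense, Lemma 1.4 and Corollary 1.6 give
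$$2^n\le k^{5k^2}\,(8ek^4n/p)^p.$$
Hence $n/p\le7\log_2k+\log_2(8en/p)$, and $n\le Cp\log k$.

For the lower bound, change affine coordinates so that $\Delta_d\subset\Omega$, and restrict the first family of Proposition 1.8 to $\Omega$. The vectors $\tau\in\{\frac14,\frac34\}^N$ realize all choices between $\alpha_\nu$ and $\beta_\nu$ at the points $x_\nu(\frac12)$. $\square$

## 2 Adversarial examples

### 2.1 Definitions

The domain is now $\Delta_d$, as in [7], with the $\ell_1$ norm. Nature fixes a convex partition $P$. At stage $n$ she presents $x_n\in\Delta_d$, the learner predicts a label $i_n$, and she reveals any label $y_n$ such that $x_n\in P_{y_n}$. No margin is assumed, and ties may be broken adversarially.

**Definition 2.1** (after Guruganesh, Liu, Schneider & Wang [8]). The loss of stage $n$ is $\ell_n=\operatorname{dist}(x_n,P_{i_n})$, with $\ell_n=2$ if that cell is empty. The total loss and the number of $\varepsilon$-mistakes are
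$$L=\sum_n\ell_n,\qquad M(\varepsilon)=\big|\{n;\ \ell_n>\varepsilon\}\big|.$$

The learner does not observe $\ell_n$. Since $\ell_n\le2$, we have $L=\int_0^2M(\varepsilon)\,d\varepsilon$.

The distance between two partitions is the largest Hausdorff distance between non-empty cells with the same label. It is infinite if their sets of non-empty cells differ. Let $\mathcal N(\varepsilon)$ be the least number of groups of diameter at most $\varepsilon$ into which the convex partitions of $\Delta_d$ can be split.

### 2.2 A naïve algorithm, based on voting

The following strategy is a weighted majority vote [13] between groups of partitions. A related reweighting is used by Kosoy [11] for set-valued predictions. The simultaneous use of all scales appears in Liu, Paes Leme & Schneider [15].

**Proposition 2.2.** There is a deterministic strategy such that, for every integer $r\ge0$,
$$M(2^{-r})\le r+1+\log_2\mathcal N(2^{-r}).$$

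**Proof.** For each $r$, fix an optimal splitting at scale $2^{-r}$, and give each of its groups the weight $2^{-r-1}/\mathcal N(2^{-r})$. The total weight over all scales is $1$. Say that a group *accepts* $i$ at stage $n$ if $x_n\in P'_i$ for some partition $P'$ in the group.

The learner predicts a label $i_n$ accepted by the largest weight. After seeing $y_n$, he sets to zero the weight of each group that rejects $y_n$. He doubles the weight of each group that accepts $y_n$ and rejects $i_n$.

By the choice of $i_n$, the groups accepting $y_n$ but not $i_n$ weigh no more than those accepting $i_n$ but not $y_n$. The latter are removed, so the total weight never increases.

Consider the group containing $P$ at scale $2^{-r}$. It always accepts $y_n$, and if it accepts $i_n$ then $\ell_n\le2^{-r}$. Its weight is therefore doubled at least $M(2^{-r})$ times, never decreases, and stays at most $1$. $\square$

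**Remark 2.3.** Rounding the coefficients of the walls does not bound $\mathcal N(\varepsilon)$. The wedge $\{|x_2-\frac14|\le\eta(x_1-a)\}$ is a cell of a convex partition of $\Delta_2$ into three parts. When $a$ goes from $0$ to $\frac12$, its apex moves by $\frac12$, while the coefficients of its walls move by $\eta/2$, which is arbitrarily small.

### 2.3 Optimal algorithm

We therefore round each cell in coordinates adapted to its own shape. These coordinates are rational functions of the parameters of a scheme and of one point per cell, which gives the following bound.

**Proposition 2.4.** For every $\varepsilon\in(0,1]$, $\ \log\mathcal N(\varepsilon)\le CD\log(kd/\varepsilon)$.

The proof is in Appendix A.3. We can now state the main theorem.

**Theorem 2.5.**

1. There is a deterministic strategy such that, for every convex partition, every sequence of examples and every $\varepsilon\in(0,1]$,
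$$M(\varepsilon)\le C\,k(k+d)\log\frac{kd}{\varepsilon}\qquad\text{and}\qquad L\le C\,k(k+d)\log(kd).$$
2. Let $d\ge4$ and $\varepsilon\le(kd)^{-6}$. For every randomized strategy, some partition and some fixed sequence give $\mathbb E[M(\varepsilon)]\ge c\,k(k+d)\log(kd/\varepsilon)$.
3. Let $d\ge C\log k$. For every randomized strategy, some partition and some fixed sequence give $\mathbb E[L]\ge c\,k(k+d)$.

**Proof.** For the first point, apply Propositions 2.2 and 2.4 with $r=\lceil\log_2(1/\varepsilon)\rceil$, and use $L\le2\int_0^1M(\varepsilon)\,d\varepsilon$.

For the lower bounds, take a threshold family of size $N$ and sharpness $\gamma$, and an integer $r\ge1$. Divide $[\frac14,\frac34]$ into $2^r$ equal intervals, and draw the $\tau_\nu$ independently and uniformly among their midpoints. For each $\nu$ in turn, Nature presents the $r$ points $x_\nu(s)$ of a binary search for the interval containing $\tau_\nu$. This sequence depends only on $\tau$.

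Given the past, each label is uniform on $\{\alpha_\nu,\beta_\nu\}$. Moreover $|s-\tau_\nu|\ge2^{-r-2}$ at each stage. So in expectation at least $Nr/2$ stages have a loss of at least $\gamma2^{-r-2}$, and the same holds for some fixed $\tau$.

The third point follows with $r=1$ and the second family of Proposition 1.8. For the second point, use the first family and $r=\lceil\frac12\log_2(1/\varepsilon)\rceil$. Since $\varepsilon^{-1/2}\ge64k^3$,
$$\gamma2^{-r-2}\ge\frac{\sqrt\varepsilon}{16k^3}>\varepsilon.$$
Finally $\log(kd/\varepsilon)\le\frac76\log(1/\varepsilon)$. $\square$

## 3 Concluding remarks

### 3.1 Computational complexity

The algorithm of [8] for differences of scores is efficient, and ours is not. With the true distance this cannot be avoided, provided that Regev's cryptosystem [16], which is based on learning with errors, is secure.

**Proposition 3.1.** Suppose that a strategy runs in time polynomial in $k$, $d$ and the bit length of the history. Suppose that, for some $\alpha>0$, its expected loss on any fixed sequence of $n$ examples is at most $\mathrm{poly}(k,d)\,n^{1-\alpha}$. Then Regev's cryptosystem can be broken in polynomial time.

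**Proof.** We use the method of Kearns & Valiant [9] and the quadratic lifting of Klivans & Sherstov [10]. With security parameter $m$, a ciphertext is a vector $\zeta\in\{0,\dots,q-1\}^{m+1}$, where $q\le\mathrm{poly}(m)$. Except with negligible probability, the encrypted bit is $F(\langle\sigma,\zeta\rangle)$. Here $\sigma\in\{0,\dots,q-1\}^{m+1}$ is secret, and $F$ is a Boolean function on $\{0,\dots,Z\}$ with $Z=(m+1)q^2$.

For $0\le j\le Z$, the quantity $(\langle\sigma,\zeta\rangle-j)^2-\frac12$ is an affine function $g_j$ of $\psi(\zeta)=(\zeta,\zeta\zeta^\top)$, with polynomially bounded coefficients. Add a coordinate $h$ and a threshold $\tau\in(0,1)$. Call $\{h\le\tau\}$ side $0$ and $\{h\ge\tau\}$ side $1$.

On side $b$, the *main* cell is defined by $g_j\ge0$ for all $j$ with $F(j)\ne b$. The rest of that side is divided into at most $Z+1$ convex *secondary* cells, according to the first violated inequality. We number the cells so that side and kind can be read from the label. A prediction is interpreted as the guess $b$ if it names the main cell of side $b$ or a secondary cell of side $1-b$.

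Let $z=\langle\sigma,\zeta\rangle$ and $b=F(z)$. The main cell of side $1-b$ lies in $\{g_z\ge0\}$, whereas $g_z(\psi(\zeta))=-\frac12$. A secondary cell of side $b$ lies in some $\{g_j\le0\}$ with $j\ne z$, whereas $g_j(\psi(\zeta))\ge\frac12$. So a wrong guess at $(\psi(\zeta),h)$ costs at least $1/\mathrm{poly}(m)$, whatever $h\in[0,1]$. This remains true after shrinking all these points into the simplex.

Now encrypt $n$ independent uniform bits $b_t$ as $\zeta_t$. Present $(\psi(\zeta_t),h_t)$, and then reveal the label of the main cell of side $b_t$. Here $h_t$ is the midpoint of the interval of thresholds compatible with the earlier stages. It has $O(t)$ bits and does not depend on $b_t$. If no decryption error occurs, some $\tau$ makes all the labels correct.

The expected number of wrong guesses is thus at most $\mathrm{poly}(m)\,n^{1-\alpha}$, up to a negligible term. This is at most $n/4$ for a polynomial $n$. A challenge ciphertext placed at a uniformly random stage is then decrypted with probability at least $\frac34-o(1)$. $\square$

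### 3.2 Euclidean distance and few walls

The first point of Theorem 2.5 also holds for partitions of $\mathbb R^d$, examples in the unit ball and the Euclidean distance truncated at $1$. Indeed, the ball lies in the interior of a translate of $4d\,\Delta_d$, so it suffices to replace $\varepsilon$ by $\varepsilon/(4d)$.

If only partitions with at most $w$ walls are allowed, Corollary 1.6 gives $k^{O(k+w)}$ schemes with $O(kd+w)$ parameters. The number of choices of bases in Appendix A.3 becomes at most $2^{2w+k(d+1)}$. All our upper bounds then hold with $kd+w$ in place of $D$.

### 3.3 Remaining cases

For $d\le2$ the graph $\mathcal W$ is planar, so $w\le3k$ and the upper bounds are nearly linear in $k$. For $d=3$ we do not know the right order, which lies between $k$ and $k^2$ up to logarithms. We also leave open the factor $\log k$ in Theorem 1.9, the factor $\log(kd)$ in the total loss, and the order of the total loss when $d<C\log k$.

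## Appendix A. Proofs of technical results

### A.1 Proof of Proposition 1.5

In this subsection $|\cdot|$ is the Euclidean norm. We use the Prékopa–Leindler inequality [5]: if non-negative integrable functions satisfy $u(\frac{x+y}2)^2\ge f(x)g(y)$ for all $x,y$, then $(\int u)^2\ge\int f\int g$. We also use its consequence that marginals of log-concave functions are log-concave.

Discard the empty cells. If only one cell remains there is nothing to prove; otherwise every cell has a wall. Let $K\subset\mathbb R^{\mathcal W}$ be the orthogonal complement of the short relations. We must show that $\dim K\le k-1$.

In the relative interior of each wall $e$, choose a point $z_e$ that lies on no wall hyperplane distinct from that of $e$. This point is interior to the convex hull of the two cells, hence to $\Omega$. Take a compact convex set $\Omega'\subset\operatorname{int}\Omega$ with every $z_e$ in its interior. Let $\mu$ be the measure with density $e^{-|x|^2/2}$ on $\Omega'$. For $\xi\in K$, put $\xi_{ji}=-\xi_{ij}$ and
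$$P_i(\xi)=\{x\in\Omega';\ h_{ij}(x)+\xi_{ij}\ge0\text{ for all }j\sim i\},\qquad m_i(\xi)=\mu(P_i(\xi)).$$
Each $m_i$ is positive near $0$.

**Step 1: the moved cells still tile, up to third order.** We claim that, for fixed $\xi\in K$ and $t\to0$,
$$\sum_im_i(t\xi)=\sum_im_i(0)+O(|t|^3).\tag{1}$$

Call $S\subset\mathcal W$ *flat* if the functions $h_e$, $e\in S$, have a common zero and their gradients span a space of dimension at most two. The empty set is flat. For flat $S$, there is a vector $v_S$ such that
$$\langle\nabla h_e,v_S\rangle=\xi_e\quad\text{for all }e\in S.$$
To see this, solve these equations for a basis chosen among the gradients. Because of the common zero, any other $h_e$ with $e\in S$ is a linear combination of the at most two corresponding functions. This is a short relation, so $\xi$ satisfies it too.

Let $A$ exceed every $|\xi_e|$ and every $|\langle\nabla h_e,v_S\rangle|$, for $e\in\mathcal W$ and $S$ flat. For $x\in\Omega'$, let $S(x)=\{e;\ |h_e(x)|\le A|t|\}$. If a set $S$ has no common zero, then $\max_{e\in S}|h_e|$ is bounded away from $0$ on $\Omega'$. So for small $t$, every $S(x)$ has a common zero, and two cases remain.

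- *$S(x)$ is not flat.* It then contains three walls with independent gradients. Such points $x$ form a set of measure $O(|t|^3)$.
- *$S=S(x)$ is flat.* The numbers $h_e(x)+t\xi_e$ and $h_e(x+tv_S)$ are equal for $e\in S$. For $e\notin S$, both have the sign of $h_e(x)$. Moreover $x+tv_S\in\operatorname{int}\Omega$ for small $t$. By Lemma 1.2, almost every such $x$ lies in exactly one $P_i(t\xi)$.

This proves (1).

**Step 2: a linear map of rank at most $k-1$.** The set $\{(x,\xi);\ x\in P_i(\xi)\}$ is convex, so $\log m_i$ is concave on $K$. It is finite near $0$, so there is a linear form $\Lambda_i$ on $K$ with
$$m_i(\xi)\le m_i(0)\,e^{\Lambda_i(\xi)}.$$
Apply this to $t\xi$, sum over $i$ and compare with (1), for both signs of $t$. We get $\sum_im_i(0)\Lambda_i=0$. The map $\Lambda=(\Lambda_i)_i$ thus has rank at most $k-1$, and it suffices to prove that it is injective.

Let $\Lambda(\xi)=0$. Then $m_i(t\xi)\le m_i(0)$ for all $i$ and $t$, so (1) implies
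$$m_i(t\xi)=m_i(0)+O(|t|^3)\quad\text{for every }i.\tag{2}$$

**Step 3: moving a wall has a cost of second order.** Fix a wall $e=(i,j)$. Take a closed ball $B\subset\Omega'$, with center $z_e$ and radius $\rho$, that meets no wall hyperplane distinct from that of $e$. Let $\varphi(x)=\max(0,\rho-|x-z_e|)$, which is $1$-Lipschitz.

Each wall function $h_{il}$ of $P_i$ is either positive on $B$, or equal to $\lambda h_{ij}$ with $\lambda>0$. The latter is a short relation, so in that case $\xi_{il}=\lambda\xi_{ij}$. Hence, for small $t$,
$$P_i(t\xi)\cap B=B\cap\{h_{ij}+t\xi_{ij}\ge0\}.$$
Let $E_t$ be the mean of $\varphi$ under $\mu$ conditioned on $P_i(t\xi)$. By the last display and (2), there is $\kappa>0$ such that
$$\delta_t:=E_t-E_{-t}=\kappa\,\xi_{ij}\,t+o(t).\tag{3}$$

For $a\in\mathbb R$, define
$$f(x)=\mathbf 1_{P_i(t\xi)}(x)\,e^{-|x|^2/2+a\varphi(x)},\qquad g(y)=\mathbf 1_{P_i(-t\xi)}(y)\,e^{-|y|^2/2-a\varphi(y)}.$$
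If $f(x)g(y)>0$, then $z=\frac{x+y}2$ belongs to $P_i(0)$ and
$$f(x)g(y)\le\exp\Big(-|z|^2-\tfrac14|x-y|^2+|a|\,|x-y|\Big)\le e^{a^2}e^{-|z|^2}.$$
The inequalities of Jensen and of Prékopa–Leindler give
$$m_i(t\xi)\,m_i(-t\xi)\,e^{a\delta_t}\ \le\ \int f\int g\ \le\ e^{a^2}m_i(0)^2.$$
With $a=\delta_t/2$ and (2), we obtain $\delta_t^2=O(|t|^3)$. By (3), $\xi_{ij}=0$. The wall was arbitrary, so $\xi=0$. $\square$

### A.2 Proof of Proposition 1.8

Lipschitz constants refer to the $\ell_1$ norm. If a cell lies in $\{u\le0\}$ and $u$ is $1$-Lipschitz, its distance from $x$ is at least $u(x)$.

#### A.2.1 Systems of caps

A *system of $m$ caps* in $\mathbb R^{d'}$ with depth $\gamma\le1$ consists of $1$-Lipschitz affine functions $a_1,\dots,a_m$ and $g_1,\dots,g_n$, with $n\le2m$, and of points $y_i(s)\in\frac12\Delta_{d'}$ for $i\le m$ and $s\in[0,1]$, such that:

- wherever all the $g_l$ are non-negative, at most one $a_i$ is non-negative;
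- at $y_i(s)$, one has $a_i=\gamma s$, $\ a_l\le-\gamma$ for $l\ne i$, and $g_l\ge\gamma$ for all $l$.

We give two systems, each described before rescaling.

*A planar system.* On $\mathbb R^2$, let
$$a_i(u,v)=\tfrac14-v+2iu-i^2,\qquad g_l=-a_l-a_{l+1}-\tfrac14\quad(l<m).$$
At a given point, $a_i$ is concave in $i$, so the indices with $a_i\ge0$ are consecutive. The inequalities $g_l\ge0$ exclude two consecutive ones. At $y_i(s)=(i,\,i^2+\frac{1-s}4)$ we have $a_l=\frac s4-(l-i)^2$, so the second condition holds with $\gamma=\frac14$. The points lie in $3m^2\Delta_2$ and the functions are $4m$-Lipschitz. Rescaling gives $d'=2$ and depth $1/(96m^3)$.

*A system of constant depth.* Let $m=p^2$ and $\ell=\lceil32\ln m\rceil+1$. By Hoeffding's inequality and a union bound, there are $\sigma_1,\dots,\sigma_p\in\{\pm1\}^\ell$ whose pairwise inner products are at most $\ell/4$. Write $\phi_r=\langle\sigma_r,\cdot\rangle$. On $\mathbb R^\ell\times\mathbb R^\ell$, let
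$$a_{rr'}(u,v)=\phi_r(u)+\phi_{r'}(v)-\tfrac{19}{10}.$$
The $g_l$ are the functions $\frac{11}{10}-\phi_r$ and $\frac32-\phi_r-\phi_{r'}$ for $r<r'$, applied to $u$ and to $v$. There are $p^2+p\le2m$ of them.

Where they are all non-negative, $a_{rr'}\ge0$ forces $\phi_r(u)\ge\frac45$ and $\phi_{r'}(v)\ge\frac45$, which can hold for only one pair $(r,r')$. Let $y_{rr'}(s)=\frac{19+s}{20\ell}(\sigma_r,\sigma_{r'})$. At this point $\phi_r(u)=\phi_{r'}(v)=\frac{19+s}{20}$, and the other $\phi$'s are at most $\frac14$. So the second condition holds with $\gamma=\frac1{10}$. After adding $1/\ell$ to every coordinate, the points lie in $4\Delta_{2\ell}$, and the functions are $2$-Lipschitz. Rescaling gives $d'=2\ell$ and depth $1/160$.

#### A.2.2 Two threshold families

Given $Q=\{g_1\ge0,\dots,g_n\ge0\}$, the $n$ *outer* cells $\{g_1,\dots,g_{l-1}\ge0\ge g_l\}$ form a convex partition together with $Q$. It remains to subdivide $Q$.

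*A family of size $m^2$, for $d\ge2d'$.* Place two copies of a system on disjoint sets of coordinates, and call their cap functions $a_i$ and $b_j$. Let $Q$ be defined by the $g_l$ of both copies. For $\tau\in[\frac14,\frac34]^{m\times m}$, let $u_{ij}=\tau_{ij}a_i-(1-\tau_{ij})b_j$ and
$$X=Q\cap\{a_i\le0,\ b_j\le0\text{ for all }i,j\},$$
$$A_i=Q\cap\{a_i\ge0,\ u_{ij}\ge0\text{ for all }j\},\qquad B_j=Q\cap\{b_j\ge0,\ u_{ij}\le0\text{ for all }i\}.$$

The $A_i$ are pairwise disjoint, and so are the $B_j$. The other pairs are separated by one of the non-zero functions $a_i$, $b_j$, $u_{ij}$. These convex sets also cover $Q$, because at a point of $Q$ at most one $a_i$ and at most one $b_j$ are positive:

- if none is, the point is in $X$;
- if only $a_i$ (resp. only $b_j$) is, the point is in $A_i$ (resp. $B_j$);
- if both are, the point is in $A_i$ or $B_j$, according to the sign of $u_{ij}$.

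So for every $\tau$ we have a convex partition with at most $6m+1$ cells.

Let $x_{ij}(s)=(y_i(1-s),y_j(s),0)\in\Delta_d$. At this point $u_{ij}=\gamma(\tau_{ij}-s)$, and $u_{ij}$ is $1$-Lipschitz. Every cell other than $A_i$ and $B_j$ is at distance at least $\gamma/2\ge\gamma|s-\tau_{ij}|$. The family thus has sharpness $\gamma$.

*A family of size $m(d-d'-1)$.* Use one system, and call the remaining coordinates $w\in\mathbb R^{d-d'-1}$ and $h\in\mathbb R$. Keep the cell $Q\cap\{a_i\le0\text{ for all }i\}$. Split each cap $Q\cap\{a_i\ge0\}$ in two, according to the sign of the $1$-Lipschitz function $h-\sum_l\tau_{il}w_l$. This gives at most $4m+1$ cells.

Let $x_{il}(s)=(y_i(1),\frac14e_l,\frac s4)\in\Delta_d$, where $e_l$ is the $l$-th basis vector. At this point the splitting function equals $(s-\tau_{il})/4$. Every cell other than the two halves of the $i$-th cap is at distance at least $\gamma$. The family thus has sharpness $\gamma/4$.

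*Conclusion.* Let $k\ge7$. For the first statement, take the planar system with $m=\lfloor(k-1)/6\rfloor\ge k/12$. The larger family has size $\max(m^2,m(d-3))\ge cD$, and sharpness at least $1/(384m^3)\ge1/(2k^3)$.

For the second statement, take the other system, with $m$ the largest square not exceeding $(k-1)/6$. The assumption $d\ge C\log k$ ensures that $d\ge2d'+2$. The larger family has size at least $\max(m^2,md/2)\ge cD$, and sharpness at least $1/640$.

If $k\le6$, use no caps and split $\mathbb R^d$ by the sign of $h-\sum_l\tau_lw_l$. This family has size $d-1\ge cD$ and sharpness $\frac14$. $\square$

### A.3 Proof of Proposition 2.4

**Step 1: bounded coordinates for a cell.** By Lemma 1.2, a non-empty cell is $P_i=\{x;\ u_j(x)\ge0,\ j\in J\}$. Here the $u_j$ are its wall functions, the function $1-\sum_sx_s$, and the coordinates $u_s(x)=x_s$ for $s\le d$. Thus $|J|\le k+d$.

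Let $z$ be the centroid of $P_i$. It is classical that $z-(x-z)/d\in P_i$ for every $x\in P_i$. Hence $0\le u_j\le(d+1)u_j(z)$ on $P_i$, with $u_j(z)>0$.

The vectors $n_j=\nabla u_j/u_j(z)$ span $\mathbb R^d$. Choose a basis $(n_b)_{b\in B}$ among them whose determinant has maximal absolute value, as for barycentric spanners [2]. By Cramer's rule,
$$n_j=\sum_{b\in B}T_{jb}\,n_b\quad\text{with }|T_{jb}|\le1.$$
In the affine coordinates $y_b=\langle n_b,x-z\rangle$, we have $u_j(x)=u_j(z)\,(1+(Ty)_j)$. Applying this to the functions $u_s(x)=x_s$ gives
$$P_i=\Big\{\big(z_s(1+(Ty)_s)\big)_{s\le d};\ \ 1+(Ty)_j\ge0\text{ for all }j\in J\Big\}.\tag{4}$$
Every admissible $y$ has its coordinates in $[-1,d]$, so $\|y\|_1\le d^2$.

**Step 2: the cell is a Lipschitz function of $(z,T)$.** Let $P'_i$ be another cell with the same index sets $J$ and $B$. Assume that its data $(z',T')$ differ from $(z,T)$ by at most $\eta$ in each entry. Let $x\in P_i$ correspond to $y$, and set $\kappa=\eta d^2$.

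Since $\|Ty-T'y\|_\infty\le\kappa$, the vector $y'=y/(1+\kappa)$ is admissible for $T'$. By (4), it corresponds to a point $x'\in P'_i$. Both $\|Ty\|_\infty$ and $\|T'y\|_\infty$ are at most $d^2$, so
$$|x_s-x'_s|\le\eta(1+d^2)+\kappa+\kappa d^2\le4d^4\eta.$$
By symmetry, the Hausdorff distance between the two cells is at most $4d^5\eta$. We take $\eta=\varepsilon/(4d^5)$.

**Step 3: counting.** Assign to each partition a scheme and a parameter $\theta$ from Corollary 1.6, and a basis $B$ for each non-empty cell. Put two partitions in the same group if they have the same scheme, the same bases, and the same integer parts of all the numbers $z_s/\eta$ and $T_{jb}/\eta$. By Step 2, each group has diameter at most $\varepsilon$.

There are at most $k^{5k^2}2^{D}$ choices of scheme and bases; fix one. Regard $\theta$ and the centroids as at most $3D$ free variables. Let $G$ be the matrix with rows $\nabla u_b$, $b\in B$, and let $G^{jb}$ be $G$ with row $b$ replaced by $\nabla u_j$. Cramer's rule reads
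$$T_{jb}=\frac{u_b(z)\det G^{jb}}{u_j(z)\det G}.$$
So each of the at most $2dD$ numbers $z_s$ and $T_{jb}$ is a ratio $U/V$ of polynomials of degree at most $(d+1)k^2$ in these variables.

For an actual partition, $V\ne0$ and $|U/V|\le1$. The integer part of $U/(\eta V)$ is then determined by the signs of $V$ and of the polynomials $U-l\eta V$, for integers $|l|\le1+1/\eta$. In total there are at most $CdD/\eta$ polynomials. By Lemma 1.4,
$$\mathcal N(\varepsilon)\le k^{5k^2}\,2^{D}\left(\frac{Cd^2k^2D}{\eta}\right)^{3D},$$
whose logarithm is at most $CD\log(kd/\varepsilon)$. $\square$
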